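# Polynomial Inequalities for the Triangle Scenario from a Weighted Union Bound

Claude

*Autonomous unpublished manuscript*

A causal structure with hidden variables constrains the distributions that can be observed. In the classical Triangle scenario, three observed variables depend pairwise on three independent hidden variables. Wolfe, Spekkens and Fritz state seven polynomial inequalities for this scenario, and derive two of them by passing to a larger, "inflated" causal structure.

We give a short proof of all seven, for hidden variables of arbitrary cardinality, which constructs no inflated structure. Three follow from a one-line estimate. The other four come from multiplying the union bound by one weight per hidden variable and averaging. The argument also lowers a coefficient from 2 to 1 in two of the inequalities.

## I. INTRODUCTION

Which distributions can a given causal structure produce? When there are several independent hidden variables, the feasible set is generally nonconvex, and one looks for polynomial inequalities to constrain it. The standard test case is the Triangle scenario [1, 2].

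Wolfe, Spekkens and Fritz [3, 4] approach this problem by inflation. They build a larger causal structure from copies of the original variables, write down a linear inequality there, factorize its terms, and match the factors with probabilities in the original structure. Their inequalities for the Triangle scenario are collected in Theorem 3 of Ref. [3], a list of seven credited there to Fritz. Up to relabelling, the list includes the two principal examples of that paper, its Eqs. (7) and (13), which exclude the GHZ-type and W-type distributions. The other five inequalities are listed without proof, and we know of no published proof of the whole list.

Later work showed that a hierarchy of inflations is asymptotically complete [5], and obtained much more sensitive tests by computer [6, 7]. There are also direct combinatorial arguments that exclude the W-type distribution [8, 9], but they use the exact vanishing of certain probabilities and do not give the inequalities.

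Here we prove the full theorem using only the union bound and the freedom to average over independent variables in any order. The central inequality that we obtain is

$$
p(a)p(b)p(c)\le p(\bar a\bar b\bar c)^2+p(ab)p(c)+p(bc)p(a)+p(ac)p(b). \tag{1}
$$

It implies three of the seven, and we have not found it stated elsewhere. Our subject is the classical Triangle scenario only. We do not offer a replacement for inflation as a procedure for general causal structures.

## II. NOTATION AND DEFINITIONS

A **classical Triangle model** has three independent hidden variables $X,Y,Z$, with values in arbitrary probability spaces. The first party produces an outcome from $(X,Y)$, the second from $(Y,Z)$ and the third from $(Z,X)$, each possibly using private randomness. We append the private randomness of the three parties to $X$, $Y$ and $Z$ respectively. This preserves independence and makes the outcomes deterministic.

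Let $a$, $b$, $c$ be events concerning the first, second and third outcome respectively. A bar denotes negation and juxtaposition denotes conjunction. We write

$$
A=A(X,Y),\qquad B=B(Y,Z),\qquad C=C(Z,X)
$$

for the **indicators** of $a,b,c$, and $\bar A=1-A$, etc. Angle brackets denote the average over $X,Y,Z$. We abbreviate

$$
N:=\bar A\bar B\bar C,\qquad q:=\langle N\rangle=p(\bar a\bar b\bar c).
$$

Since the events are arbitrary, a valid inequality remains valid when any of them is negated or the parties are permuted. We call this **relabelling**.

For an event $e$, let $p(e|x)$ be the average of its indicator with $X$ held at the value $x$. Then $p(e|X)$ is a function of $X$ with values in $[0,1]$ and mean $p(e)$. The same notation applies to $Y$ and $Z$. If a bounded function $F$ depends only on $Y$ and $Z$, then averaging over $X$ first gives

$$
\langle AF\rangle=\langle p(a|Y)\,F\rangle,\qquad \langle CF\rangle=\langle p(c|Z)\,F\rangle. \tag{2}
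$$

Finally, $\sum_{\rm cyc}$ denotes the sum of the three terms obtained by simultaneously cycling $(a,b,c)$, $(A,B,C)$, $(X,Y,Z)$ and $(x,y,z)$.

## III. THE WEIGHTING TECHNIQUE FOR THE TRIANGLE SCENARIO

An example shows the idea. In the W-type distribution, exactly one of $a,b,c$ occurs, each with probability $1/3$. A Triangle model for it would have $A+B+C=1$ almost surely. Multiply this equation by the weight

$$
\varphi:=p(c|X)\,p(a|Y)\,p(b|Z) \tag{3}
$$

and average. The right-hand side gives $1/27$. On the left, Eq. (2) gives $\langle\varphi B\rangle\le\langle p(a|Y)B\rangle=p(ab)=0$, and the other two terms vanish in the same way. So there is no such model.

The theorem comes from keeping the terms that vanished in this example.

**Theorem** (Theorem 3 of Ref. [3], with two improved coefficients). *Let $\delta:=1-p(abc)-p(\bar a\bar b\bar c)$. Every classical Triangle model satisfies*

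(a) $\ p(a)p(c)\le p(ab)+p(\bar bc)$,

(b) $\ p(ab\bar c)p(a\bar bc)p(\bar abc)\le p(abc)+\sum_{\rm cyc}p(\bar a\bar b)p(ab\bar c)p(a)$,

(c) $\ p(ab\bar c)p(a\bar bc)p(\bar abc)\le p(abc)^2+2\sum_{\rm cyc}p(\bar a\bar b)p(ab\bar c)$,

(d) $\ p(abc)^2p(\bar a\bar b\bar c)\le p(ab\bar c)p(a\bar bc)p(\bar abc)+\big(2p(abc)+p(\bar a\bar b\bar c)\big)\delta$,

(e) $\ p(abc)^2p(\bar a\bar b\bar c)\le p(abc)^3+\big(2p(abc)+p(\bar a\bar b\bar c)\big)\delta$,

(f) $\ p(a)p(b)p(c)\le p(\bar a\bar b\bar c)+\sum_{\rm cyc}p(ab)p(c)$,

(g) $\ p(a)p(b)p(c)\le p(\bar a\bar b\bar c)^2+2\sum_{\rm cyc}p(ab)p(c)$.

*Moreover, (c) and (g) remain true with the coefficient 2 replaced by 1.*

*Proof.*

Step 1: **Split on the value of $B$, for (a), (d) and (e)**

Since $B+\bar B=1$ and probabilities lie in $[0,1]$,

$$
p(a|Y)\,p(c|Z)\le p(a|Y)\,B+p(c|Z)\,\bar B .
$$

By Eq. (2) and the independence of $Y$ and $Z$, the average of this inequality is (a).

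Applying (a) to $a,\bar b,\bar c$ gives

$$
p(abc)\,p(\bar a\bar b\bar c)\le p(a)p(\bar c)\le p(a\bar b)+p(b\bar c)\le\delta ,
$$

where the last step holds because $a\bar b$, $b\bar c$, $abc$ and $\bar a\bar b\bar c$ are mutually exclusive. Multiplying by $p(abc)$ proves (d) and (e), whose right-hand sides are both at least $p(abc)\,\delta$.

Step 2: **Weight the union bound, for (f) and (b)**

Let $u(X)$, $v(Y)$, $w(Z)$ take values in $[0,1]$. Multiply $1\le N+A+B+C$ by $uvw$ and average:

$$
\langle u\rangle\langle v\rangle\langle w\rangle\le\langle uvwN\rangle+\langle w\rangle\langle uvA\rangle+\langle u\rangle\langle vwB\rangle+\langle v\rangle\langle wuC\rangle. \tag{4}
$$

The first term on the right is at most $q$. All our choices of weights are cyclically symmetric, so it will suffice to estimate one of the other three terms.

Take $u=p(c|X)$, $v=p(a|Y)$, $w=p(b|Z)$. By Eq. (2),

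$$
\langle u\rangle\langle vwB\rangle=p(c)\,\langle AB\,p(b|Z)\rangle\le p(c)\,p(ab). \tag{5}
$$

This proves (f).

Take instead $u=p(\bar a\bar bc|X)$, $v=p(a\bar b\bar c|Y)$, $w=p(\bar ab\bar c|Z)$. Then $v\le p(a|Y)$. Also $w\le p(\bar a|Z)=p(\bar a)$, because $A$ does not depend on $Z$. Hence $\langle vwB\rangle\le p(ab)p(\bar a)$, and Eq. (4) gives

$$
p(\bar a\bar bc)\,p(a\bar b\bar c)\,p(\bar ab\bar c)\le q+\sum_{\rm cyc}p(\bar a\bar bc)\,p(ab)\,p(\bar a). \tag{6}
$$

This is (b) with all three events negated.

Step 3: **Estimate the weight itself, for (g)**

The average in the middle of Eq. (5) can be rewritten as

$$
\langle AB\,p(b|Z)\rangle=\langle p(ab|Z)\,p(b|Z)\rangle=\langle p(ab|Z)\,B\rangle .
$$

So the first choice of weights in Step 2, whose product is $\varphi$, actually gives

$$
p(a)p(b)p(c)\le\langle\varphi N\rangle+\sum_{\rm cyc}p(c)\,\langle p(ab|Z)\,B\rangle. \tag{7}
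$$

Now fix values $x,y,z$ and apply Eq. (4) with $u=A(X,y)$, $v=B(Y,z)$, $w=C(Z,x)$. These weights have means $p(a|y)$, $p(b|z)$, $p(c|x)$, and $\langle uvA\rangle\le\langle vA\rangle=p(ab|z)$. Therefore

$$
\varphi(x,y,z)\le q+\sum_{\rm cyc}p(c|x)\,p(ab|z).
$$

Multiply by $N(x,y,z)$ and average over $x,y,z$. Using $N\le\bar B$ in the displayed summand, and $N\le\bar C$, $N\le\bar A$ in its two cyclic images, we get

$$
\langle\varphi N\rangle\le q^2+\sum_{\rm cyc}p(c)\,\langle p(ab|Z)\,\bar B\rangle. \tag{8}
$$

Substitute Eq. (8) into Eq. (7). Since $B+\bar B=1$, the two sums add up to $\sum_{\rm cyc}p(c)p(ab)$. This proves Eq. (1), which is (g) with coefficient 1.

Step 4: **Rescale, for (c)**

Put $\alpha=p(a\bar b\bar c)$, $\beta=p(\bar ab\bar c)$, $\gamma=p(\bar a\bar bc)$. With all three events negated, (c) with coefficient 1 reads

$$
\alpha\beta\gamma\le q^2+p(ab)\gamma+p(bc)\alpha+p(ac)\beta .
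$$

This is trivial if $\alpha\beta\gamma=0$. Otherwise it follows on multiplying Eq. (1) by $\frac{\alpha}{p(a)}\cdot\frac{\beta}{p(b)}\cdot\frac{\gamma}{p(c)}$, since each of the three fractions is at most 1. ∎

Table I compares this proof with the treatment in Ref. [3].

TABLE I. How each inequality is obtained.

| Inequality | Ref. [3] | Here |
|---|---|---|
| (a) | Inflation with one hidden variable duplicated | One pointwise estimate |
| (d), (e) | No proof given | Consequences of (a) |
| (f) | Inflation with six hidden and six observed variables | Eq. (4), once |
| (b) | No proof given | Eq. (4), once |
| (g) | No proof given | Eq. (4), twice |
| (c) | No proof given | Rescaling of Eq. (1) |

The ideas behind (a) and (f) belong to Wolfe, Spekkens and Fritz. Our arguments for these two are their tautologies [3, Eqs. (23) and (27)] with the copied variables averaged out in advance. For instance, $p(a|Y)$ is what remains of a copy of $A$ that reads a fresh copy of $X$. Averaging first removes the need to define an inflated graph, to find its independence relations, and to decide which of its marginals agree with the original ones.

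Averaging first also leaves the weights free, so that the single bound (4) covers (b), (c) and (g) as well. This observation, the recombination of Eqs. (7) and (8), and the reductions in Steps 1 and 4 are what we add. The fixed values in Step 3 can be read as a second copy of the hidden variables, so we do not claim that Eq. (1) is beyond the reach of inflation. Ref. [3] alludes to a combinatorial proof by Fritz without reproducing it, and we have not seen that proof.

There is also a connection with extremal graph theory. If $\bar A,\bar B,\bar C$ describe the edges of a weighted tripartite graph, then $q$ is its triangle density. Lower bounds on this density in terms of edge densities alone are the subject of Refs. [10, 11]. In that language, our weights in Step 3 are degrees and neighbourhoods in the complementary graph, both standard devices. Eqs. (7) and (8) correspond to the two cyclic orientations of the triangle. Fang and Xu [12] also combine counts in the two orientations, for a different problem about minimum degrees.

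## IV. EXAMPLES OF INFEASIBLE DISTRIBUTIONS WHICH SEPARATE THE INEQUALITIES

Since $q^2\le q$, Eq. (1) implies (f). Up to relabelling, the theorem therefore follows from (a), (b) and Eq. (1) by arithmetic alone. None of these three can be dropped. To see this, write $[ijk]$ for a deterministic distribution on three bits, and let

$$
\begin{aligned}
P_1&=\tfrac12[000]+\tfrac12[111],\\
P_2&=\tfrac{19}{60}\big([100]+[010]+[001]\big)+\tfrac1{20}[111],\\
P_3&=\tfrac3{10}\big([100]+[010]+[001]\big)+\tfrac1{10}[000].
\end{aligned}
$$

We identify each of $a,b,c$ with the bit value that it specifies. Each distribution violates one of the three inequalities and satisfies every relabelling of the other two.

**Inequality (a).** The GHZ-type distribution $P_1$ violates it at $(a,b,c)=(1,0,0)$, where it reads $1/4\le0$. In $P_2$ and $P_3$, every two-party outcome other than $11$ has probability at least $3/10$. If $a=c=0$, the right-hand side is therefore at least $6/10$, while the left is at most $49/100$. Otherwise the right-hand side is at least $3/10$ and the left is at most $1/4$.

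**Inequality (b).** For $P_2$ at $a=b=c=1$, Eq. (6) reads $(19/60)^3\le(19/60)^2(18/60)$, which is false. In any relabelling, the left-hand side of Eq. (6) is a product over three distinct strings of equal parity. It always vanishes for $P_1$. For $P_3$ it vanishes unless $a=b=c=1$, when it equals $27/1000<q=1/10$.

**Inequality (1).** For $P_3$ at $a=b=c=1$, it reads $27/1000\le1/100$, which is false. On the other hand, Eq. (1) holds whenever the three ratios of the form $p(ab)/\big(p(a)p(b)\big)$ sum to at least 1. For $P_1$, two of $a,b,c$ agree, and their ratio is 2. For $P_2$, each ratio is $45/121$, $15/11$ or $15/19$, all of which exceed $1/3$.

A closing note in Ref. [3] suggests that (f) implies (a) and (b). The distributions $P_1$ and $P_2$ show that this does not hold as an implication between constraints on a given distribution, even allowing for relabelling.

## V. CONCLUSIONS

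The seven inequalities for the classical Triangle scenario follow from one pointwise estimate and three choices of weights in the union bound. The weights take over the role of the copied variables in an inflation.

The coefficient 1 in front of the cyclic sum in Eq. (1) cannot be lowered. Let $B$ depend only on $Y$ and $C$ only on $X$, with $0<p(b),p(c)<1$, and put $A=\bar B\bar C$. Then $q=p(ab)=p(ac)=0$ and $p(bc)=p(b)p(c)$, so the two sides are equal and positive.

We do not know the best coefficient of $q^2$. It lies between $1/4$ and 1, since fair bits $X,Y,Z$ with $A=X(1-Y)$, $B=Y(1-Z)$, $C=Z(1-X)$ give mutually exclusive events with $p(a)p(b)p(c)=q^2/4$.

---

[1] T. Fritz, "Beyond Bell's theorem: correlation scenarios," New J. Phys. **14**, 103001 (2012).

[2] C. Branciard, D. Rosset, N. Gisin, and S. Pironio, "Bilocal versus nonbilocal correlations in entanglement-swapping experiments," Phys. Rev. A **85**, 032119 (2012).

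[3] E. Wolfe, R. W. Spekkens, and T. Fritz, "Polynomial Inequalities for Causal Inference with Hidden Variables," manuscript dated March 29, 2016.

[4] E. Wolfe, R. W. Spekkens, and T. Fritz, "The inflation technique for causal inference with latent variables," J. Causal Inference **7**, 20170020 (2019), arXiv:1609.00672.

[5] M. Navascués and E. Wolfe, "The inflation technique completely solves the causal compatibility problem," arXiv:1707.06476 (2017).

[6] T. C. Fraser and E. Wolfe, "Causal compatibility inequalities admitting quantum violations in the triangle structure," Phys. Rev. A **98**, 022113 (2018).

[7] E. Don, J. Bavaresco, P. Lipka-Bartosik, N. Gisin, N. Brunner, and A. Pozas-Kerstjens, "Minimal example of quantum network Bell nonlocality," arXiv:2605.00981 (2026).

[8] M.-O. Renou, Y. Wang, S. Boreiri, S. Beigi, N. Gisin, and N. Brunner, "Limits on correlations in networks for quantum and no-signaling resources," arXiv:1901.08287 (2019), Appendix B.

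[9] T. C. Fraser, "A combinatorial solution to causal compatibility," arXiv:1902.07091 (2019), Sec. 4.4.

[10] A. Bondy, J. Shen, S. Thomassé, and C. Thomassen, "Density conditions for triangles in multipartite graphs," Combinatorica **26**, 121 (2006).

[11] R. Baber, J. R. Johnson, and J. Talbot, "The minimal density of triangles in tripartite graphs," arXiv:0910.1237 (2009).

[12] C. Fang and R. Xu, "On the minimum number of triangles in balanced tripartite graphs with large minimum degree," arXiv:2609.20590 (2026).
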